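\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\theta^{*}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\oy}{\overline{y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{A Two-Thirds Law for Label-Agnostic Bagging\\ in Multiple Instance Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

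\begin{abstract}
In Multiple Instance Regression (MIR), the data is split into bags, and each bag reveals the label of one random, undisclosed member. We ask how accurately a linear model can be learnt when an aggregator who sees only the feature-vectors chooses the bags in the best possible way. Suppose there are $m$ bags of size $k$ in dimension $d$, the noise variance is $\sigma^2$, and the signal has norm at most $R$. We give a polynomial-time bagging and learner with squared error of order
\[
\frac{\sigma^2 d}{m}\cdot\min\Big\{k,\ \ k^{2/3}D^{1/3},\ \ D\Big(1+\frac{R^2}{\sigma^2}\Big)\Big\},\qquad D=1+\frac{d}{\log m}.
\]
This holds for every dataset of bounded leverage, once the bound is below $\sigma^2$ by a polylogarithmic factor. For random datasets of at least polylogarithmic dimension, we show that no label-agnostic bagging and no learner can improve it by more than a factor $O((\log k)^{1/3})$. Thus the optimal error stops growing with the signal, and for large bags it scales as the two-thirds power of the bag size. We also show that neither $k$-means clustering of the features nor random bagging attains this guarantee.
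\end{abstract}

\section{Introduction}

When individual labels are sensitive or costly, a learner may receive only one \emph{bag-label} for each \emph{bag} of instances. In multiple instance regression (MIR), this is the label of a single \emph{primary} instance of the bag, whose identity is withheld. Often the bags are formed by an \emph{aggregator}, who is free to choose them subject to a minimum size $k$. The bagging is \emph{label-agnostic} if this choice uses only the feature-vectors. This is the only option when labels are collected after bagging, and it ensures that the partition itself discloses nothing about the labels.

Agarwal, Makhija, Saket and Raghuveer~\cite{AMSR} asked which bagging maximizes the utility of linear regression. For two least-squares estimators in MIR, they bounded the error in terms of the $k$-means cost of the expected labels. In the label-agnostic case they proposed $k$-means on the feature-vectors as a heuristic, and they left lower bounds open. Their bounds grow quadratically with the signal. It was not known whether this growth is necessary, or how much a good choice of bags can gain over a random one.

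We answer these questions for label-agnostic MIR, optimizing over the bagging and the learner together. With $m$ ordinary labelled examples the benchmark error is $\sigma^2d/m$, and we call the extra factor paid in MIR the \emph{price}. Random bags have price of order $k$. For large bags and strong signals, the optimal price is $k^{2/3}d^{1/3}$ up to logarithmic factors.

\paragraph{Outline} Section~\ref{sec:results} sets up the model and states the results. Section~\ref{sec:upper} describes the bagging and the learner and bounds their error. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app} contains routine estimates for random features and the analysis of the two existing heuristics.

\subsection{Related Work}

MIR is due to Ray and Page~\cite{RP}. Chauhan et al.~\cite{CSA} proved generalization bounds for random bags and hardness of approximation for worst-case bags. Gupta and Saket~\cite{GS} showed that linear regressors are efficiently learnable from random bags of Gaussian feature-vectors. In these works the bags are given. The closest work to ours is~\cite{AMSR}, whose model we use. For bag-labels that are averages, the effect of the bagging is studied in~\cite{CFKM,JFM}, and that of the loss in~\cite{JCM}. To our knowledge, no earlier work on MIR proves a lower bound that covers all label-agnostic baggings, or an upper bound for general datasets that is free of the signal strength.

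Several of our ingredients come from elsewhere. The quantizer in Lemma~\ref{lem:code} is essentially that of Chen, Kairouz and \"Ozg\"ur~\cite{CKO}, built on Kashin's representation~\cite{Kashin,LV}. The centering used on random bags is in the spirit of~\cite{BCD}, and shrinking a truncation radius over several rounds is familiar from private mean estimation~\cite{BDKU}. Our lower bound passes through the trace of the Fisher information and the van Trees inequality, as in communication-constrained estimation~\cite{BHO}. Its main step is a Fisher-information form of the fact that random projections of a point cloud are nearly Gaussian~\cite{DF}. Reeves~\cite{Reeves} proved relative-entropy forms of this fact by second-moment calculations. The new steps are the splitting of the score in Section~\ref{sec:batch} and the bound of Proposition~\ref{prop:fisher}.

\subsection{Our Results}\label{sec:results}

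The dataset is a fixed matrix $X\in\reals^{n\times d}$ of rank $d$ with rows $x_i$, where $n=mk$ and $m,k\ge2$. The labels are $y_i=\ty_i+\gamma_i$, where $\ty_i=x_i^T\tth$ and the $\gamma_i\sim\normal(0,\sigma^2)$ are independent. We write $\|\theta\|_X^2=\|X\theta\|^2/n$, which is the squared Euclidean norm when the features are whitened. The noise level $\sigma>0$ and a bound $R\ge\|\tth\|_X$ are known.

A label-agnostic bagging is a possibly random partition of $[n]$ into bags of size at least $k$, chosen independently of $\tth$ and the labels. Each bag $B$ independently picks a uniformly random primary instance and releases its label $\oy_B$. The learner sees $X$, the bags, the aggregator's random choices and the bag-labels.

\begin{definition}[Minimax error]
$\mathcal{E}(X)=\inf\,\sup_{\|\tth\|_X\le R}\E\|\hth-\tth\|_X^2$, where the infimum is over all label-agnostic baggings and all estimators $\hth$.
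\end{definition}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Define
\begin{equation}\label{eq:Lambda}
D=1+\frac{d}{\log m},\qquad \Lambda(s)=\min\big\{k,\ (k^2D)^{1/3},\ D(1+s^2)\big\}.
\end{equation}

\subsubsection{Upper bound}

\begin{definition}[Leverage and concentration]
The leverage of $X$ is $K=\frac nd\max_i x_i^T(X^TX)^{-1}x_i\ge1$. The concentration $Q(\tth)$ is the largest fraction of $\ty_1,\dots,\ty_n$ that lie in one closed interval of length $\sigma$.
\end{definition}

Some control of the leverage is needed: if a direction is supported on one instance, the only label that depends on it is usually never released.

\begin{theorem}\label{thm:upper}
Let $X$ be any dataset with leverage $K$, and let $\ell=\log(n+R/\sigma)$. Suppose that, for a large enough absolute constant $C_0$,
\begin{equation}\label{eq:size}
m\ \ge\ C_0K^4\ell^{11}\,d\,\Lambda(R/\sigma).
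\end{equation}
Then there are a label-agnostic bagging into $m$ bags of size exactly $k$ and a learner, both running in expected polynomial time, such that for every $\tth$ with $\|\tth\|_X\le R$,
\begin{equation}\label{eq:upper}
\E\|\hth-\tth\|_X^2\ \le\ CK\,\frac{\sigma^2d}{m}\,\min\Big\{\Lambda\big(\|\tth\|_X/\sigma\big),\ 1+kQ(\tth)\Big\}.
\end{equation}
\end{theorem}

Running time counts real arithmetic operations and evaluations of the Gaussian density and distribution function. For bounded leverage the price is $O(k^{2/3}D^{1/3})$ whatever the signal. It drops to a constant when the labels are so spread out that $Q(\tth)=O(1/k)$. Hiding the primary instance then costs only a constant factor.

\subsubsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let the rows of $X$ be independent and uniform, either on the sphere of radius $\sqrt d$ or on $\{\pm1\}^d$. Suppose that $d\ge C\log n\,(\log k)^4$ and $n\ge Cd\log n$. With probability at least $1-3/n$, the leverage of $X$ is at most $2$, and for all $R\ge\sigma>0$,
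\[
\mathcal{E}(X)\ \ge\ c\,\sigma^2\min\Big\{1,\ \frac dm\cdot\frac{\Lambda(R/\sigma)}{(\log k)^{1/3}}\Big\}.
\]
\end{theorem}

If \eqref{eq:size} also holds, the two theorems give
\[
\frac{c}{(\log k)^{1/3}}\cdot\frac{\sigma^2d}{m}\,\Lambda(R/\sigma)\ \le\ \mathcal{E}(X)\ \le\ C\,\frac{\sigma^2d}{m}\,\Lambda(R/\sigma).
\]
In this range, random datasets are therefore the hardest among those of bounded leverage, up to the factor $(\log k)^{1/3}$. Theorem~\ref{thm:lower} also shows that \eqref{eq:size} is necessary, up to logarithms, for the error to be much smaller than $\sigma^2$.

Adding $\normal(0,\alpha^2)$ noise to the bag-labels, as the private label-agnostic mechanisms of~\cite{AMSR} do, amounts to replacing $\sigma^2$ by $\sigma^2+\alpha^2$. Both theorems thus cover such releases.

\paragraph{The exponent} Here is an informal explanation of \eqref{eq:Lambda}. Suppose the expected labels are spread over $s$ windows of width $\sigma$. The learner may regress the bag-labels on the bag centroids. On random data the centroids keep about a $1/D$ fraction of the feature variance, and the bag-labels have variance $s^2\sigma^2$, so the price is $Ds^2$. Alternatively, the learner may use a rough estimate of $\tth$ to rule out all but $k/s$ members of each bag, for a price of $1+k/s$. The two prices meet at $s=(k/D)^{1/3}$. The hardest signals are those of intermediate strength.

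\subsubsection{Instance $k$-means and random bagging}

\begin{proposition}\label{prop:heur}
The following hold for every learner, with the error maximized over $\|\tth\|_X\le R$.
\begin{enumerate}
\item[(a)] For every $d\ge4$ and even $k$, there is a centred, whitened dataset with $K=1$ and $m=2^{d-2}$ on which the optimal $k$-means bagging of the instances has error at least $R^2$.
\item[(b)] If $\sum_ix_i=0$, $m\ge Kd^2k^2$ and $R\ge\sigma$, then uniformly random bags of size $k$ have error at least $c\,k\sigma^2d/m$.
\end{enumerate}
\end{proposition}

For large $d$, both parts and Theorem~\ref{thm:upper} apply to the dataset in (a). There $k$-means learns nothing in the worst case, random bagging has price $\Omega(k)$, and our bagging has price $O(k^{2/3})$.

\section{Utility analysis}\label{sec:upper}

We prove Theorem~\ref{thm:upper}. After a linear change of coordinates, $\frac1n\sum_ix_ix_i^T=\Id$. Then $\|\cdot\|_X=\|\cdot\|$ and $\|x_i\|^2\le\min\{Kd,n\}$. We write $\avg$ for an average over a finite set, and $\Sigma_I=\avg_{i\in I}x_ix_i^T$. Let $\Lambda_R=\Lambda(R/\sigma)$ and let $\Lambda_*$ be the minimum in \eqref{eq:upper}, so that $1\le\Lambda_*\le\Lambda_R$. The constant $C_0$ is chosen last. We often use that the mean of a sample of size $N$, drawn without replacement, has variance at most $1/N$ times the population's mean square.

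\subsection{The bagging}\label{sec:bagging}

Half of the bags that we use are random. The other half collect instances that received the same code from an unbiased quantizer. Set
\[
b=\min\Big\{d,\ \Big\lceil\tfrac18\log_2\tfrac md\Big\rceil\Big\}\le\ell,\qquad T=\lceil3\ell\rceil,\qquad r=\text{the least odd integer}\ge48\ell .
\]

\begin{lemma}\label{lem:code}
In expected polynomial time one can construct at most $2d\,2^b$ codes, each with an associated vector in $\reals^d$, and for each $i$ a distribution on the codes with the following properties. Every code has probability at least $4^{-b}/(2d)$, and the vector $Z_i$ of a random code satisfies
\[
\E Z_i=x_i,\qquad \|Z_i\|^2\le CKd^2/b,\qquad \E Z_iZ_i^T\preceq CKd\cdot\Id .
\]
\end{lemma}

\begin{proof}
Let $U$ be a uniformly random $d\times2d$ matrix with orthonormal rows. By Kashin's theorem~\cite{Kashin,LV}, with probability at least $1/2$ every $x\in\reals^d$ equals $Ua$ for some $a$ with $\|a\|_\infty\le C\|x\|/\sqrt d$, and $a$ is computable in polynomial time. Resampling $U$ if necessary, we get $x_i=Ua_i$ with $\|a_i\|_\infty\le\beta/2$ for all $i$, where $\beta=C\sqrt K$.

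Split $[2d]$ into $p=\lceil2d/b\rceil\le\min\{2d,3d/b\}$ blocks of size at most $b$. A code is a block $J$ with signs $(\epsilon_j)_{j\in J}$, and its vector is $p\beta\sum_{j\in J}\epsilon_jU_j$, where $U_j$ is the $j$th column. For instance $i$, choose $J$ uniformly and the signs independently with means $a_{ij}/\beta$. Each sign takes either value with probability at least $1/4$, and $\E Z_i=Ua_i$. Since $\|U\|_{op}=1$, we have $\|Z_i\|^2\le p^2\beta^2b$. By Cauchy--Schwarz, $\E\langle v,Z_i\rangle^2\le p\beta^2b\sum_{j\le2d}\langle v,U_j\rangle^2=p\beta^2b\|v\|^2$.
\end{proof}

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} Instances $x_1,\dots,x_n$, bag size $k$, parameter $\ell$.\\
\textbf{Steps:}
\begin{enumerate}
\item Draw disjoint uniformly random \emph{batches} $I\subset[n]$ of sizes $|I|=2m_Ik$. There are $r$ batches for each of $T$ rounds, with $m_I=\lfloor m/(4Tr)\rfloor$, and one final batch, with $m_I=\lfloor m/4\rfloor$. Repeat until $\frac12\Id\preceq\Sigma_I\preceq2\,\Id$ for every batch.
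\item Independently for each batch $I$, split $I$ uniformly at random into halves $A$ and $A'$.
\begin{enumerate}
\item Give each $i\in A$ an independent code from Lemma~\ref{lem:code}. Instances with the same code form a \emph{group}. From each group $G$, draw $m_G=\lfloor|G|/k\rfloor$ disjoint uniformly random bags of size $k$.
\item Partition $A'$ uniformly at random into $m_I$ bags of size $k$.
\end{enumerate}
\item Put the remaining instances into arbitrary bags of size $k$. The learner ignores these.
\end{enumerate}
\end{mdframed}
\caption{Label-agnostic bagging algorithm for MIR}\label{fig:alg}
\end{figure}

The bagging is given in Figure~\ref{fig:alg}. Every batch has $m_I\ge cm/\ell^2$. By the matrix Chernoff bound for sampling without replacement~\cite{Tropp11}, a batch fails the test in Step 1 with probability at most $2d\exp(-c|I|/(Kd))$. By \eqref{eq:size}, each attempt therefore succeeds with probability at least $1/2$. From now on we condition on the batches and on the quantizer. The labels, bags and primary instances of different batches are then independent.

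The expected size of each group is at least $m_Ik4^{-b}/(2d)\ge ck(m/d)^{3/4}/\ell^2\ge100k\ell$. A Chernoff bound and a union bound over codes and batches give
\begin{equation}\label{eq:small}
\prob[\text{some group has fewer than $k$ instances}]\le e^{-4\ell}.
\end{equation}
On this event the learner outputs $0$. We analyse an idealized learner that is instead told all the labels in such groups, and account for the difference at the end.

\subsection{Estimating a score from one batch}\label{sec:batch}

Fix a batch $I$, a radius $h\ge2\sigma$, and non-random predictions $u_i$ such that
\begin{equation}\label{eq:pilot}
|u_i-\ty_i|\le h/2\quad\text{for all }i.
\end{equation}
We would like to estimate the least-squares score $\avg_{i\in I}x_i(y_i-u_i)$. To do so, we split each residual $y_i-u_i$ in two. The first part comes from the region of the label axis where predictions are crowded. This region is short, so the coded bags estimate this part well. The second part comes from the rest of the axis, where few members of a random bag can be mistaken for the primary instance.

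For $i\in I$ and $\tau\in[0,1]$, with $\gamma\sim\normal(0,\sigma^2)$, let
\[
q_i=\avg_{j\in I}\prob\big[|u_j+\gamma-u_i|\le2h\big],\qquad H_\tau=\bigcup_{i\in I:\,q_i>\tau}[u_i-h,u_i+h].
\]
Writing $|H_\tau|$ for length, the learner chooses $\tau$ to attain
\begin{equation}\label{eq:V}
V=\min_{\tau\in[0,1]}\Big(1+k\tau+\frac{d}{bh^2}\min\Big\{|H_\tau|^2,\ h^2+\avg_{i\in I}u_i^2\Big\}\Big).
\end{equation}
It suffices to try $\tau=0$ and the values $q_i$. With $H=H_\tau$, define the oriented integrals
\[
\psi(y)=\int_0^y\one_H,\qquad \chi_i(y)=\one\{|y-u_i|\le h\}\int_{u_i}^y\one_{\reals\setminus H},
\]
and let $\Psi_i(y)=\psi(y)-\psi(u_i)+\chi_i(y)$. Directly from the definitions,
\begin{equation}\label{eq:Psi}
\Psi_i(y)=y-u_i\ \text{ if }|y-u_i|\le h,\qquad \Psi_i(y)\text{ always lies between $0$ and }y-u_i .
\end{equation}
Also $|\psi(y)|\le\min\{|H|,|y|\}$ and $|\chi_i|\le h$, and $\chi_i$ vanishes identically if $q_i>\tau$.

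For a group $G$ with code vector $Z_G$, let $Y_G=\frac{|G|}{m_G}\sum_B\psi(\oy_B)$, summing over the bags drawn from $G$ in Step 2(a). If $|G|<k$, the idealized learner uses $Y_G=\sum_{i\in G}\psi(y_i)$. For a bag $B$ of Step 2(b), let
\[
F_B=\frac1{1-\lambda}\Big(\sum_{i\in B}x_i\chi_i(\oy_B)-\lambda\sum_{i\in I}x_i\chi_i(\oy_B)\Big),\qquad\lambda=\frac{k-1}{|I|-1}\le\frac k{|I|}\le\frac12 .
\]
The learner's statistic is
\[
S=S_1+S_2-\avg_{i\in I}x_i\psi(u_i),\qquad S_1=\frac1{m_Ik}\sum_GZ_GY_G,\qquad S_2=\frac1{m_I}\sum_BF_B .
\]

\begin{proposition}\label{prop:score}
We have $\E S=\avg_{i\in I}x_i\,\E\Psi_i(y_i)$, and
\[
\tr\Cov(S)\le CK\frac{dh^2V}{m_I},\qquad\|\Cov(S)\|_{op}\le CK\frac{bh^2V}{m_I}.
\]
\end{proposition}

\begin{proof}
Fix $v\in\reals^d$.

\emph{Coded bags.} Let $N=m_Ik$. We may draw the codes for all $i\in I$ before choosing $A$. The variables $W_i=\langle v,Z_i\rangle\psi(y_i)$ are independent. Condition on $A$, the codes and the labels. The primary instances in a group $G$ with $|G|\ge k$ form a uniform sample of size $m_G$ without replacement, independently across groups, and $|G|/m_G\le2k$. Hence $\langle v,S_1\rangle$ has conditional mean $\frac1N\sum_{i\in A}W_i$ and conditional variance at most $\frac{2k}{N^2}\sum_{i\in A}W_i^2$.

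Since $A$ is a random half of $I$, the conditional mean has variance at most $(\frac1N+\frac1{2N})\avg_{i\in I}\E W_i^2$. As $Z_i$ is unbiased and independent of $y_i$, we obtain
\begin{equation}\label{eq:S1}
\E S_1=\avg_{i\in I}x_i\,\E\psi(y_i),\qquad
\Var\langle v,S_1\rangle\le\frac3{m_I}\avg_{i\in I}\E\langle v,Z_i\rangle^2\,\E\psi(y_i)^2 .
\end{equation}
By \eqref{eq:pilot}, $\E y_i^2\le2u_i^2+h^2$. So \eqref{eq:V} gives $\avg_{i\in I}\E\psi(y_i)^2\le2bh^2V/d$. With Lemma~\ref{lem:code}, this shows that $\Cov(S_1)$ satisfies both claimed bounds.

\emph{Random bags.} The bags of Step 2(b) are $m_I$ disjoint uniformly random $k$-subsets of $I$. Take one of them, $B$, and condition on its primary instance $j$ and on $y_j$. The other members form a uniform $(k-1)$-subset of $I\setminus\{j\}$, which contains each element with probability $\lambda$. Therefore
\[
\E[F_B\mid j,y_j]=x_j\chi_j(y_j),\qquad
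\Var[\langle v,F_B\rangle\mid j,y_j]\le4k\avg_{i\in I}\langle v,x_i\rangle^2\chi_i(y_j)^2 .
\]
Since $j$ is uniform in $I$, we get $\E S_2=\avg_{i\in I}x_i\,\E\chi_i(y_i)$. Together with \eqref{eq:S1}, this gives the formula for $\E S$. By \eqref{eq:pilot}, $\prob[|y_j-u_i|\le h]\le q_i$, so $\E\chi_i(y_j)^2\le h^2\tau$ for every fixed $i$. Thus
\[
\E\langle v,F_B\rangle^2\le h^2(1+4k\tau)\,v^T\Sigma_Iv\le8h^2V\|v\|^2 .
\]

Two distinct bags $B,B'$ form a uniformly random edge of the Kneser graph, whose vertices are the $k$-subsets of $I$ and whose edges join disjoint sets. The random walk on this graph has eigenvalues $(-1)^j\prod_{t=0}^{j-1}\frac{k-t}{|I|-k-t}$ for $0\le j\le k$, where $j=0$ corresponds to the constant functions~\cite{Lovasz}. For $j\ge1$ these are at most $1/(2m_I-1)$ in absolute value. Given the sets $B$ and $B'$, the vectors $F_B$ and $F_{B'}$ are independent. Applying the eigenvalue bound to the function $B\mapsto\E[\langle v,F_B\rangle\mid B]$ yields
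\[
\Cov\big(\langle v,F_B\rangle,\langle v,F_{B'}\rangle\big)\le\frac{\E\langle v,F_B\rangle^2}{2m_I-1}.
\]
Hence $\Cov(S_2)\preceq(16h^2V/m_I)\,\Id$. We conclude using $\Cov(S)\preceq2\Cov(S_1)+2\Cov(S_2)$.
\end{proof}

The exponent $2/3$ comes from the next lemma, which holds for any arrangement of the labels.

\begin{lemma}\label{lem:V}
$V\le C\Lambda_R$ and $V\le C\,\frac{n}{|I|}\cdot\frac h\sigma\cdot\Lambda_*$.
\end{lemma}

\begin{proof}
We first show that $V\le C\Lambda(\|\tth\|/\sigma)$. Since $H_1$ is empty, $V\le1+k$. This suffices if $k\le D$, because then $\Lambda\equiv k$. So let $k>D$. Then $\Lambda_R\ge D$, and \eqref{eq:size} gives $m\ge d^2$, which implies $d/b\le16D$.

The function $w\mapsto\avg_{j\in I}\prob[|u_j+\gamma-w|\le3h]$ has integral $6h$ and exceeds $\tau$ on $H_\tau$. Hence $|H_\tau|\le6h/\tau$, and
\[
V\le1+k\tau+CD/\tau^2\le C(k^2D)^{1/3}\qquad\text{for }\tau=(D/k)^{1/3}.
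\]
Next, $\avg_{i\in I}u_i^2\le4\|\tth\|^2+h^2$, so $\tau=0$ gives $V\le CD(1+\|\tth\|^2/\sigma^2)$. This proves the claim.

Finally, $\tau=\max_iq_i$ makes $H_\tau$ empty. By \eqref{eq:pilot}, $q_i$ is at most the expected fraction of $j\in I$ for which $\ty_j$ lies in the interval of length $5h$ centred at $u_i-\gamma$. Thus $V\le1+k\frac n{|I|}\lceil5h/\sigma\rceil Q(\tth)$. The two bounds together give the lemma.
\end{proof}

\subsection{The learner}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The learner improves its predictions over $T$ rounds, and then takes one Newton step on the final batch. We will use that $\|\avg_{i\in I}x_ie_i\|\le\sqrt2\max_i|e_i|$ for any numbers $e_i$, since $\Sigma_I\preceq2\,\Id$.

\emph{The rounds.} Start with $u=0$. Round $t$ uses the radius $h_t=\max\{2^{2-t}\sqrt nR,\ 4\sigma\sqrt\ell\}$, so that $h_T=4\sigma\sqrt\ell$. For each of the $r$ batches $I$ of the round, compute $S$ and
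\[
\hth_I=\Sigma_I^{-1}\Big(S+\avg_{i\in I}x_iu_i\Big).
\]
Then, for every $i\in[n]$, replace $u_i$ by the median of the $r$ numbers $x_i^T\hth_I$.

Condition \eqref{eq:pilot} holds in round $1$, because $|\ty_i|\le\sqrt nR$. Condition on the rounds before $t$, and suppose that it holds in round $t$. By Proposition~\ref{prop:score},
\[
\E\hth_I-\tth=\Sigma_I^{-1}\avg_{i\in I}x_ie_i,\qquad e_i=\E\big[\Psi_i(y_i)-(y_i-u_i)\big].
\]
By \eqref{eq:pilot} and \eqref{eq:Psi},
\[
|e_i|\le2\,\E\big[|\gamma|\,\one\{|\gamma|>h_t/2\}\big]\le2\sigma e^{-h_t^2/(8\sigma^2)}\le2\sigma/n^2 .
\]
So the bias of each $x_i^T\hth_I$ is at most $h_t/n$. By Lemma~\ref{lem:V}, we have $V\le V_t$, where $V_t=C\Lambda_R$ for $t<T$ and $V_T=C\min\{\Lambda_R,\ell^3\Lambda_*\}$. The operator norm bound of Proposition~\ref{prop:score}, with $\|x_i\|^2\le Kd$, $b\le\ell$ and $m_I\ge cm/\ell^2$, now gives
\[
\E(x_i^T\hth_I-\ty_i)^2\le\frac{\delta_t^2}4\quad\text{for all }i\in[n],\qquad\text{where }\ \delta_t^2=CK^2\ell^3\,\frac{dV_t}m\,h_t^2 .
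\]
Each of the $r$ independent estimates is within $\delta_t$ of $\ty_i$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-r/8}\le e^{-6\ell}$. By \eqref{eq:size}, $\delta_t\le h_t/4\le h_{t+1}/2$, which is \eqref{eq:pilot} for the next round.

By a union bound over instances and rounds, with probability at least $1-2e^{-4\ell}$ the last predictions satisfy $\max_i|u_i-\ty_i|\le\delta_T$. By \eqref{eq:size} again,
\begin{equation}\label{eq:delta}
\delta_T^4\le CK^4\ell^{11}\,\frac{d\Lambda_R}m\cdot\frac{d\Lambda_*}m\,\sigma^4\le\frac{d\Lambda_*}m\,\sigma^4\le\sigma^4 .
\end{equation}

\emph{The final step.} Condition on such predictions. Let $I$ be the final batch and $h=2\sigma$, so that \eqref{eq:pilot} holds. Put $\phi_i(z)=\E\Psi_i(z+\gamma)$. Differentiating the Gaussian density gives
\[
\phi_i'(z)=\sigma^{-2}\,\E[\gamma\,\Psi_i(z+\gamma)],\qquad
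\phi_i''(z)=\sigma^{-2}\,\E[(\gamma^2/\sigma^2-1)\,\Psi_i(z+\gamma)].
\]
By \eqref{eq:Psi}, $w_i:=\phi_i'(u_i)\ge\sigma^{-2}\E[\gamma^2\one\{|\gamma|\le2\sigma\}]\ge1/2$. By \eqref{eq:Psi} and Cauchy--Schwarz, $|\phi_i''(z)|\le2/\sigma$ when $|z-u_i|\le\sigma$. Hence
\[
\E\Psi_i(y_i)=\phi_i(u_i)+w_i(\ty_i-u_i)+e_i',\qquad|e_i'|\le\delta_T^2/\sigma .
\]
Let $\Sigma_w=\avg_{i\in I}w_ix_ix_i^T\succeq\frac14\Id$. The learner computes
\[
\check\theta=\Sigma_w^{-1}\Big(S+\avg_{i\in I}x_i\big(w_iu_i-\phi_i(u_i)\big)\Big)
\]
and outputs its projection $\hth$ onto the ball of radius $R$. The bias of $\check\theta$ is $\Sigma_w^{-1}\avg_{i\in I}x_ie_i'$. Since $|I|\ge n/3$, Lemma~\ref{lem:V} gives $V\le C\Lambda_*$. By Proposition~\ref{prop:score} and \eqref{eq:delta},
\[
\E\|\hth-\tth\|^2\le\E\|\check\theta-\tth\|^2\le16\tr\Cov(S)+32\,\delta_T^4/\sigma^2\le CK\,\frac{\sigma^2d\Lambda_*}m .
\]
A failed round or the event in \eqref{eq:small} occurs with probability at most $3e^{-4\ell}$. This adds at most $12R^2e^{-4\ell}\le12\sigma^2/n^2$ to the error, which proves \eqref{eq:upper}. Each $\Psi_i$ is piecewise linear with $O(n)$ pieces, so all the quantities above can be computed in polynomial time.
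\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{The Fisher information of a bag}

The aggregator must fix the bags without knowing the direction of $\tth$. We show that a bag of nearly orthogonal vectors carries little information on average over this direction. Let
\[
\Gamma(s)=\min\Big\{1+s^2,\ \sqrt{(1+s^2)\log k}\Big\}\ge c .
\]

\begin{proposition}\label{prop:fisher}
Let $z_1,\dots,z_k\in\reals^d$ be unit vectors with $|\langle z_i,z_{i'}\rangle|\le\rho\le(16\log_2k)^{-2}$ for $i\ne i'$, whose Gram matrix has operator norm at most $\eta k$. For $s>0$ and $g\in\reals^d$, let $p_g$ be the density of $\frac1k\sum_i\normal(s\langle z_i,g\rangle,1)$. Then
\[
\mathcal{J}:=\E_{g\sim\normal(0,\Id)}\int\frac{\|\nabla_gp_g(y)\|^2}{p_g(y)}\,dy\ \le\ Cs^2\Big(\frac\eta{1+s^2}+\frac{\Gamma(s)}k\Big).
\]
\end{proposition}

For comparison, $\mathcal{J}$ would equal $s^2$ if the primary instance were disclosed. The two terms correspond to the two strategies described after Theorem~\ref{thm:lower}.

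\begin{proof}
Let $P_j$ be the Hermite polynomials, orthonormal for $\normal(0,1)$. For $0<a<1$, Mehler's formula gives the density of $\normal(at,1-a^2)$ relative to $\normal(0,1)$ as
\[
M_a(t,v)=\frac1{\sqrt{1-a^2}}\exp\Big(\frac{2atv-a^2(t^2+v^2)}{2(1-a^2)}\Big)=\sum_{j\ge0}a^jP_j(t)P_j(v).
\]
Take $a^2=s^2/(1+s^2)$. The relative density of $v=y/\sqrt{1+s^2}$ is then
\[
f_a(g,v)=\frac1k\sum_iM_a(\langle z_i,g\rangle,v)=\sum_{j\ge0}a^jA_j(g)P_j(v),\qquad A_j(g)=\frac1k\sum_iP_j(\langle z_i,g\rangle).
\]
Thus $\mathcal{J}=\E\big[\|\nabla_gf_a\|^2/f_a\big]$, where $g$ and $v$ are now independent standard Gaussians. The $A_j$ are orthogonal, $A_0=1$, and $\alpha_j:=\E A_j^2=k^{-2}\sum_{i,i'}\langle z_i,z_{i'}\rangle^j$. The bound on the Gram matrix gives $\alpha_1,\alpha_2\le\eta$. Separating the diagonal terms, we get for $j\ge1$
\begin{equation}\label{eq:alpha}
\alpha_j\le\frac1k+\eta\rho^{\max\{j-2,0\}}\qquad\text{and}\qquad\alpha_j\le\frac1k+\rho^j .
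\end{equation}

\emph{Step 1: removing the denominator.} Let $\bar a^2=(1+a^2)/2$ and $\omega=a/\bar a$. Then
\[
\bar a^2-a^2=1-\bar a^2=\frac1{2(1+s^2)},\qquad\frac{\omega^2}{1-\omega^2}=2s^2 .
\]
Fix $g,v$, and let $F=f_{\bar a}(\omega g+\sqrt{1-\omega^2}\,\zeta,\,v)$ with $\zeta\sim\normal(0,\Id)$. Gaussian convolution and integration by parts give $f_a=\E_\zeta F$ and $\nabla_gf_a=\sqrt2\,s\,\E_\zeta[\zeta F]$.

The relative entropy of a distribution with respect to $\normal(0,\Id)$ is at least half the squared norm of its mean. We apply this to the relative density $F/f_a$. With $\Ent F=\E_\zeta[F\log F]-f_a\log f_a$, it gives
\[
\|\nabla_gf_a\|^2/f_a\le4s^2\Ent F ,
\]
which is the reverse logarithmic Sobolev inequality~\cite{BGL}. From $\log x\le x-1$ we get both $\Ent F\le\Var_\zeta(F)/f_a$ and $\Ent F\le\Var_\zeta(F)+f_a^2-f_a-f_a\log f_a$. Using the first when $f_a\ge1/2$ and the second otherwise,
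\begin{equation}\label{eq:pointwise}
\|\nabla_gf_a\|^2/f_a\le4s^2\big(2\Var_\zeta(F)+\one\{f_a<1/2\}\big).
\end{equation}

\emph{Step 2: the variance.} Let $v_0=2\sqrt{\log k}$ and
\[
N(v)=\sum_{j\ge0}\bar a^{2j}P_j(v)^2=\frac1{\sqrt{1-\bar a^4}}\exp\Big(\frac{\bar a^2v^2}{1+\bar a^2}\Big).
\]
We have $\E N(v)=2(1+s^2)$ and $N(v)e^{-v^2/2}\le\sqrt{2(1+s^2)}$. Therefore
\begin{equation}\label{eq:N}
\E\big[N(v)\one\{|v|\le v_0\}\big]\le C\,\Gamma(s).
\end{equation}
For fixed $v$,
\[
\E_g\Var_\zeta(F)=\E_gf_{\bar a}^2-\E_gf_a^2=\sum_{j\ge1}(\bar a^{2j}-a^{2j})\,\alpha_jP_j(v)^2 .
\]
By the first bound in \eqref{eq:alpha} and $\bar a^{2j}-a^{2j}\le j(\bar a^2-a^2)$, this is at most
\[
\frac{N(v)}k+\frac\eta{2(1+s^2)}\sum_{j\ge1}j\rho^{\max\{j-2,0\}}P_j(v)^2 .
\]
Since $\rho\le1/2$, it follows from \eqref{eq:N} that
\begin{equation}\label{eq:var}
\E\big[\Var_\zeta(F)\one\{|v|\le v_0\}\big]\le C\Big(\frac\eta{1+s^2}+\frac{\Gamma(s)}k\Big).
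\end{equation}

\emph{Step 3: the density is rarely small.} Write $f_a=1+f_{\rm low}+f_{\rm high}$, where $f_{\rm low}$ collects the terms $j\ge1$ with $\rho^j\ge1/k$. The remaining terms have $\alpha_j\le2/k$ by \eqref{eq:alpha}. So for fixed $v$, Chebyshev's inequality gives $\prob_g[|f_{\rm high}|\ge1/4]\le32N(v)/k$.

The terms of $f_{\rm low}$ have $\alpha_j\le2\rho^j$. Gaussian hypercontractivity~\cite{Janson} states that $\|P\|_q\le(q-1)^{j}\|P\|_2$ for $q\ge2$ and any polynomial $P$ of degree at most $2j$ in independent standard Gaussians. We apply it to $A_j(g)P_j(v)$ with $q=1+\log_2k$, and get
\[
\|f_{\rm low}\|_q\le\sqrt2\sum_{j\ge1}\big(\sqrt\rho\,\log_2k\big)^j\le\frac{\sqrt2}{15}\le\frac18 .
\]
Hence $\prob[|f_{\rm low}|\ge1/4]\le2^{-q}\le1/k$. With \eqref{eq:N}, this yields
\begin{equation}\label{eq:bad}
\prob\big[f_a<1/2,\ |v|\le v_0\big]\le C\,\Gamma(s)/k .
\end{equation}

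\emph{Step 4: the tails.} The map $(w,f)\mapsto\|w\|^2/f$ is convex, and $\partial_tM_a=M_a\cdot a(v-at)/(1-a^2)$. Weighting a standard Gaussian $t$ by $M_a(t,v)$ gives the law $\normal(av,1-a^2)$. So for fixed $v$,
\[
\E_g\frac{\|\nabla_gf_a\|^2}{f_a}\le\E_t\frac{(\partial_tM_a)^2}{M_a}=a^2v^2+a^2s^2\le s^2(1+v^2).
\]
The region $|v|>v_0$ thus contributes at most $Cs^2e^{-v_0^2/4}=Cs^2/k$ to $\mathcal{J}$. The region $|v|\le v_0$ is covered by \eqref{eq:pointwise}, \eqref{eq:var} and \eqref{eq:bad}.
\end{proof}

\subsection{From information to error}

The next lemma, proved in Appendix~\ref{app}, shows that Proposition~\ref{prop:fisher} applies to every set of $k$ instances at once.

\begin{lemma}\label{lem:random}
Under the assumptions of Theorem~\ref{thm:lower}, the following hold with probability at least $1-3/n$. First, $\frac12\Id\preceq X^TX/n\preceq2\,\Id$. Second, any $k$ of the vectors $z_i=x_i/\sqrt d$ satisfy the hypotheses of Proposition~\ref{prop:fisher} with $\eta=C(1/k+1/D)$.
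\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $X$ as in Lemma~\ref{lem:random}. Its leverage is at most $2$, since $\|x_i\|^2=d$. Let $0<s\le R/(5\sigma)$ and write $\tth=s\sigma g/\sqrt d$.

Choose a smooth function $\xi:\reals^d\to[0,1]$ with $\|\nabla\xi\|\le2/\sqrt d$ that equals $1$ for $\|g\|\le2\sqrt d$ and $0$ for $\|g\|\ge3\sqrt d$. Give $g$ the prior density $\pi\propto\xi^2\varphi$, where $\varphi$ is the standard Gaussian density. By Markov's inequality $\pi\le\frac43\varphi$, and
\[
\int\frac{\|\nabla\pi\|^2}\pi\le\frac43\int\|2\nabla\xi-g\xi\|^2\varphi\le Cd .
\]
On the support of $\pi$ we have $\|\tth\|_X\le5s\sigma\le R$.

The aggregator's choices are independent of $g$, so we may condition on them. There are at most $m$ bags, and their labels are independent given $g$. For a bag $B$, let $\mathcal{J}_B$ be the trace of the Fisher information of $\oy_B$ about $g$, averaged over $\pi$. If $|B|=k$, then $\oy_B/\sigma$ has the density $p_g$ of Proposition~\ref{prop:fisher}, so
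\[
\mathcal{J}_B\le Cs^2\kappa(s),\qquad\kappa(s):=\frac1{D(1+s^2)}+\frac{\Gamma(s)}k .
\]
The label density of a larger bag is the average of those of its $k$-subsets. By convexity, the same bound holds for it.

The van Trees inequality~\cite{GL} states that every estimator $\hat g$ satisfies
\[
\E\|\hat g-g\|^2\ge\frac{d^2}{\int\|\nabla\pi\|^2/\pi+\sum_B\mathcal{J}_B}.
\]
Rescaling, and using $\|\cdot\|_X^2\ge\frac12\|\cdot\|^2$, we obtain
\begin{equation}\label{eq:vt}
\mathcal{E}(X)\ge\frac{c\,s^2\sigma^2d}{d+ms^2\kappa(s)}\ge c\,\sigma^2\min\Big\{s^2,\ \frac d{m\kappa(s)}\Big\}.
\end{equation}

It remains to choose $s$. Let $s_0=\big(k/(D\sqrt{\log k})\big)^{1/3}$.
\begin{itemize}
\item If $s_0\le1$, take $s=1/5$. Then $\Gamma(s)\le2$, so $1/\kappa(s)\ge c\min\{k,D\}$. In this case $D\ge(k^2D/\log k)^{1/3}$.
\item If $s_0>1$, take $s=\frac15\min\{s_0,R/\sigma\}\ge1/5$. Then $\Gamma(s)/k\le Cs/(Ds_0^3)\le C/(Ds^2)$. Hence $1/\kappa(s)\ge cDs^2\ge c\min\{(k^2D/\log k)^{1/3},\ DR^2/\sigma^2\}$.
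\end{itemize}
In both cases $s\ge1/5$ and $1/\kappa(s)\ge c\,\Lambda(R/\sigma)/(\log k)^{1/3}$. The theorem follows from \eqref{eq:vt}.
\end{proof}

\section{Conclusion}

We determined the worst-case error of optimal label-agnostic bagging for linear MIR up to a factor $(\log k)^{1/3}$, when the dimension is at least polylogarithmic and the error is below the noise level by a polylogarithmic factor. The bagging that attains it combines unbiased quantization with random grouping. The learner uses the first where labels are crowded and the second where they are sparse.

Several questions remain. We have not closed the factor $(\log k)^{1/3}$, and we have not optimized the logarithms in \eqref{eq:size}. The lower bound does not cover $d=O(\log n)$, where bags can be geometrically small and the optimal price may be lower. It also does not cover aggregators that see labels or choose bags adaptively. Finally, it would be useful to treat unknown noise levels and generalized linear models.

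\appendix

\section{Missing proofs}\label{app}

\subsection{Random features}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Both distributions satisfy $\|x_i\|^2=d$, $\E x_ix_i^T=\Id$ and $\E e^{\langle v,x_i\rangle}\le e^{\|v\|^2/2}$. By the matrix Chernoff bound~\cite{Tropp12}, the first claim fails with probability at most $2de^{-cn/d}\le1/n$.

Let $\rho=\sqrt{8\log n/d}$, which is at most $(16\log_2k)^{-2}$ by assumption. For $i\ne i'$ we have $\prob[|\langle z_i,z_{i'}\rangle|>\rho]\le2e^{-\rho^2d/2}=2n^{-4}$. So all pairs satisfy the bound, except with probability $1/n$.

Let $X_B$ be the submatrix of $X$ with rows in a $k$-subset $B$. For unit vectors $w,v$ we have $\prob[w^TX_Bv>t/2]\le e^{-t^2/8}$. Taking $1/4$-nets of the two spheres gives $\prob[\|X_B\|_{op}>t]\le9^{k+d}e^{-t^2/8}$. There are at most $(em)^k$ sets $B$. So, except with probability $e^{-d}\le1/n$, all of them satisfy $\|X_B\|_{op}^2\le C(d+k\log m)$. We may therefore take $\eta=C(1/k+\log m/d)$. Finally, $\log m/d\le2/D$ because $d\ge\log m$.
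\end{proof}

\subsection{Instance $k$-means and random bagging}

\begin{proof}[Proof of Proposition~\ref{prop:heur}]
(a) For each $v\in\{\pm1\}^{d-1}$ with an even number of negative entries, take $k/2$ copies each of $(v,1)$ and $(v,-1)$. The coordinates are balanced and pairwise orthogonal, so the dataset is centred and whitened, with $K=1$.

Consider a bag of size at least $k$ in which the most common $v$ has frequency $1-\alpha$. Distinct vectors $v$ are at squared distance at least $8$, and two independent draws from the bag have different $v$ with probability at least $\alpha$. So the first $d-1$ coordinates contribute at least $4\alpha$ per instance to the $k$-means cost. Each sign of the last coordinate has frequency at most $1/2+\alpha$, so its mean $\mu$ satisfies $\mu^2\le|\mu|\le2\alpha$. The cost per instance is thus at least $4\alpha+1-\mu^2\ge1+2\alpha$, and it equals $1$ when $\alpha=0$.

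The unique optimal bagging therefore groups the instances by $v$. For this bagging, $\tth=Re_d$ and $\tth=-Re_d$ give the same distribution of bag-labels. Any learner has error at least $R^2$ on one of them.

(b) Whiten the features and let $\varepsilon^2=\sigma^2dk/(8m)\le R^2$. For $\|\theta\|\le\varepsilon$, put $t_i=x_i^T\theta/\sigma$. Then $t_i^2\le Kd\varepsilon^2/\sigma^2\le1/k$. The $\chi^2$-divergence of the law of $\oy_B$ from $\normal(0,\sigma^2)$ is
\[
\avg_{i,j\in B}\big(e^{t_it_j}-1\big)\le\Big(\avg_{i\in B}t_i\Big)^2+\Big(\avg_{i\in B}t_i^2\Big)^2 .
\]
For a uniformly random bag, each of the two terms has expectation at most $\varepsilon^2/(k\sigma^2)$; for the first we use $\sum_it_i=0$. Relative entropy is at most $\chi^2$-divergence. So the law of the bags and bag-labels under $\theta$ has relative entropy at most $2m\varepsilon^2/(k\sigma^2)=d/4$ with respect to their law under $0$.

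Draw $\tth$ uniformly from a maximal $\varepsilon/4$-separated subset of the ball of radius $\varepsilon$. This set has at least $4^d$ points, and the mutual information between $\tth$ and the observations is at most $d/4$. By Fano's inequality, any learner has $\|\hth-\tth\|\ge\varepsilon/8$ with probability at least $1-(d/4+\log2)/(d\log4)\ge1/4$. Its error is therefore at least $\varepsilon^2/256$.
\end{proof}

\end{document}
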